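\documentclass[11pt]{article}

\usepackage{amsmath,amssymb}
\usepackage{natbib}

\newcommand{\SX}{\mathcal{X}}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\TT}{^{\top}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Bb}{\mathbf{B}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\Mb}{\mathbf{M}}
\newcommand{\Xb}{\mathbf{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\carre}{\hfill\rule{2mm}{2mm}}
\newtheorem{theo}{Theorem}

\title{A Cauchy--Schwarz proof of the bound for removing non-optimal
support points in $D$-optimum design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the test of \citet{HP07} for discarding points
that cannot support a $D$-optimum design in $\mathbb{R}^m$. If the
variance function of a design has maximum $m+\epsilon$, then its value
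$d_*$ at an optimal support point satisfies
$m-d_*\le\sqrt{m\epsilon(d_*-1)}$. This follows from one application of
the Cauchy--Schwarz inequality, and solving for $d_*$ gives exactly the
Harman--Pronzato bound. The proof involves no eigenvalues, matrix square
roots or Lagrange multipliers, and it covers all $m\ge1$ at once. We also
show that the bound is sharp by using $m+2$ design points instead of
$2^m+1$.
\end{abstract}

\section{Introduction}

Consider a compact set $\SX\subset\mathbb{R}^m$ that spans
$\mathbb{R}^m$. A design $\xi$ is a probability measure on $\SX$ with
finite support. Its information matrix and its variance function are
\[
 \Mb(\xi)=\int_\SX \xb\xb\TT\,\xi(d\xb)\,,\qquad
 d(\xi,\xb)=\xb\TT\Mb^{-1}(\xi)\,\xb\,,
\]
the latter being defined for $\xi$ in the set $\Xi^+$ of designs with
$\Mb(\xi)$ invertible. A design is $D$-optimum when it has the largest
possible value of $\det\Mb(\xi)$; it then lies in $\Xi^+$. For
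$\xi\in\Xi^+$ and any design $\eta$, linearity of the trace gives
\begin{equation}\label{mean}
 \int_\SX d(\xi,\xb)\,\eta(d\xb)=\tr[\Mb^{-1}(\xi)\,\Mb(\eta)]\,.
\end{equation}
In particular $d(\xi,\cdot)$ has mean $m$ under $\xi$, so that
\[
 \epsilon(\xi)=\max_{\xb\in\SX}d(\xi,\xb)-m\ \ge\ 0\,.
\]
All that we need about optimality is the following part of the
Equivalence Theorem of \citet{KW60}.

\begin{theo}\label{T:KW}
If $\xi^*$ is $D$-optimum, then $d(\xi^*,\xb)\le m$ for all $\xb\in\SX$,
with equality at each support point of $\xi^*$.
\end{theo}

We recall the classical argument. The derivative of
$\log\det[(1-\alpha)\Mb(\xi^*)+\alpha\,\xb\xb\TT]$ at $\alpha=0$ equals
$d(\xi^*,\xb)-m$, and by optimality it is not positive. Equality on the
support follows because $d(\xi^*,\cdot)$ has mean $m$ under $\xi^*$.

\citet{HP07}, sharpening a result of \citet{P03}, deduced from
Theorem~\ref{T:KW} a lower bound on $d(\xi,\cdot)$ at optimal support
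points which is valid for every $\xi\in\Xi^+$ and involves only $m$ and
$\epsilon(\xi)$. An algorithm can evaluate the bound at its current
iterate and drop all candidates that fall below it; see \citet{ACG25} for
a recent application. In Section~2 we obtain this bound from the
Cauchy--Schwarz inequality, by choosing an inner product in which both
$d(\xi,\xb)$ and $d(\xi^*,\xb)$ are products of an information matrix
with $\xb\xb\TT$.

\section{A quadratic inequality for optimal support points}

Fix $\xi\in\Xi^+$, a $D$-optimum design $\xi^*$ and a support point
$\xb_*$ of $\xi^*$. Write
\[
 \Mb=\Mb(\xi)\,,\quad \Mb_*=\Mb(\xi^*)\,,\quad \Xb=\xb_*\xb_*\TT\,,\quad
 d_*=d(\xi,\xb_*)\,,\quad \epsilon=\epsilon(\xi)\,.
\]
For symmetric $m\times m$ matrices $\Ab$ and $\Bb$ put
\begin{equation}\label{ip}
 \ip{\Ab}{\Bb}=\tr(\Ab\,\Mb^{-1}\,\Bb\,\Mb_*^{-1})\,.
\end{equation}
Transposing inside the trace shows that this bilinear form is symmetric.
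Moreover $\|\Ab\|^2=\ip{\Ab}{\Ab}\ge0$, since $\Ab\Mb^{-1}\Ab$ and
$\Mb_*^{-1}$ are nonnegative definite. The Cauchy--Schwarz inequality
therefore holds for \eqref{ip}.

By cancellation, $\ip{\Mb_*}{\Bb}=\tr(\Mb^{-1}\Bb)$ and
$\ip{\Mb}{\Bb}=\tr(\Mb_*^{-1}\Bb)$, while
$\ip{\Xb}{\Xb}=d(\xi,\xb_*)\,d(\xi^*,\xb_*)$. From \eqref{mean} and
Theorem~\ref{T:KW} we can thus read off
\begin{gather}
 \ip{\Mb_*}{\Mb}=\ip{\Mb}{\Xb}=m\,,\qquad
 \ip{\Mb_*}{\Xb}=d_*\,,\qquad \|\Xb\|^2=m\,d_*\,,\nonumber\\
 \|\Mb_*\|^2=\int_\SX d(\xi,\xb)\,\xi^*(d\xb)\le m+\epsilon\,,\qquad
 \|\Mb\|^2=\int_\SX d(\xi^*,\xb)\,\xi(d\xb)\le m\,.\label{traces}
\end{gather}
Expanding by bilinearity,
\begin{align*}
 \|\Mb_*-\Mb\|^2 &\le (m+\epsilon)-2m+m=\epsilon\,,\\
 \|\Mb-\Xb\|^2 &\le m-2m+m\,d_*=m(d_*-1)\,,\\
 \ip{\Mb_*-\Mb}{\Mb-\Xb} &\ge m-d_*-m+m=m-d_*\,,
\end{align*}
and the Cauchy--Schwarz inequality gives
\begin{equation}\label{key}
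 m-d_*\ \le\ \sqrt{m\,\epsilon\,(d_*-1)}\,.
\end{equation}
The smaller root of the monic quadratic $q(t)=(m-t)^2-m\epsilon(t-1)$ is
\begin{equation}\label{h}
 h_m(\epsilon)=m\left[1+\frac{\epsilon}{2}
 -\frac{\sqrt{\epsilon(4+\epsilon-4/m)}}{2}\right],
\end{equation}
and $h_m(\epsilon)\le m$ because $q(m)\le0$. So $d_*<h_m(\epsilon)$ would
imply both $m-d_*>0$ and $q(d_*)>0$, which contradicts \eqref{key}. This
completes the proof of the following statement.

\begin{theo}[Harman and Pronzato]\label{T:main}
Let $m\ge1$ and $\xi\in\Xi^+$. Every support point $\xb_*$ of every
$D$-optimum design on $\SX$ satisfies
$d(\xi,\xb_*)\ge h_m[\epsilon(\xi)]$, with $h_m$ given by \eqref{h}.
\end{theo}

The two estimates \eqref{traces} are those of \citet{HP07}; what differs
is the way they are used. In that paper they become constraints on the
eigenvalues $\lambda_1\le\dots\le\lambda_m$ of
$\Mb^{-1/2}\Mb_*\Mb^{-1/2}$. A change of variables gives
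$d_*\ge m\lambda_1$, and $\lambda_1$ is then minimized under the two
constraints through the Kuhn--Tucker conditions, with $m=1$ as a separate
case. \citet{P13} takes the same route for the $\phi_p$-criteria. One
could shorten the minimization by comparing the arithmetic and harmonic
means of $\lambda_2,\dots,\lambda_m$, but the passage to the spectrum and
back would remain. The argument above bounds $d_*$ itself and has neither
step. It also explains the weaker threshold
$m[1+\epsilon/2-\sqrt{\epsilon(4+\epsilon)}/2]$ of \citet{P03}, which is
what \eqref{key} yields when $d_*-1$ is enlarged to $d_*$.

Bounding the distance to the optimum by a duality gap, and then applying
the Cauchy--Schwarz inequality, is the pattern of ``gap safe'' screening
rules: see \citet{NFGS17}, \citet{ROGSJ16} for problems on the simplex,
and \citet{SP23} for $c$-optimum design. Such rules usually work with a
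norm fixed in advance and with constants of smoothness or strong
convexity. Here the norm depends on the unknown matrix $\Mb_*$, which
drops out of the final inequality. The form \eqref{ip} is the standard
one associated with the Kronecker product $\Mb_*^{-1}\otimes\Mb^{-1}$, but
we are not aware of an earlier derivation of Theorem~\ref{T:main} from
it.

\citet[Theorem~3]{HP07} also proved that for $m\ge2$ and $\epsilon>0$ no
larger threshold depending only on $m$ and $\epsilon$ is valid. We keep
their idea of placing $\xb_*$ outside a sphere that carries all the other
points. Their example has $2^m+1$ points; the equation
$q[h_m(\epsilon)]=0$ leads to one with $m+2$.

\begin{theo}\label{T:sharp}
Let $m\ge2$, $\epsilon>0$ and $h_m(\epsilon)<t\le m+\epsilon$. One can
find a set $\SX\subset\mathbb{R}^m$ of $m+2$ points, a design
$\xi\in\Xi^+$ with $\epsilon(\xi)=\epsilon$, and a point $\xb_*$ with
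$d(\xi,\xb_*)=t$ that supports every $D$-optimum design on $\SX$.
\end{theo}

\noindent{\em Proof.} Put $h=h_m(\epsilon)$. Since $q(1)>0>q(m)$, we have
$1<h<m$. With $\eb_1,\dots,\eb_m$ the standard basis, set
\[
 \ub=(\eb_1+\dots+\eb_m)/\sqrt m\,,\qquad \xb_*=\sqrt{t/h}\;\ub\,,\qquad
 \SX=\{\eb_1,\dots,\eb_m,\ub,\xb_*\}\,.
\]
Give mass $h-1$ to each $\eb_i$ and mass $m-h$ to $\ub$, and divide by
the total $h(m-1)$. The resulting design $\xi$ has
\[
 \Mb(\xi)=\frac{(h-1)\,\Ib_m+(m-h)\,\ub\ub\TT}{h(m-1)}\,,\qquad
 \Mb(\xi)\,\ub=\ub/h\,,
\]
so that $d(\xi,\ub)=h$ and $d(\xi,\xb_*)=t$. By symmetry,
$c=d(\xi,\eb_i)-m$ does not depend on $i$. As $d(\xi,\cdot)-m$ has mean
zero under $\xi$, we get $m(h-1)\,c=(m-h)^2$, and $q(h)=0$ gives
$c=\epsilon$. Hence $\epsilon(\xi)=\epsilon$.

Assume that some $D$-optimum design gives no weight to $\xb_*$. It is
then supported on unit vectors, so its information matrix has trace $1$
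and, by the arithmetic--geometric mean inequality, determinant at most
$m^{-m}$. The uniform design $\eta$ on $\eb_1,\dots,\eb_m$ has
$\Mb(\eta)=\Ib_m/m$ and reaches this value, so it is $D$-optimum as well.
But $d(\eta,\xb_*)=mt/h>m$, in contradiction with Theorem~\ref{T:KW}.
\carre

\vspace{0.3cm}\noindent{\bf Example:} Take $m=3$ and $\epsilon=1/3$. Then
\eqref{key} reads $3-d_*\le\sqrt{d_*-1}$, that is, $d_*\ge2$. The design
$\xi$ constructed above is uniform on $\eb_1,\eb_2,\eb_3,\ub$, and
$\Mb^{-1}(\xi)=4\,\Ib_3-2\,\ub\ub\TT$. A further candidate $s\,\ub$ with
$0<s^2\le5/3$ has variance $2s^2$ and leaves $\epsilon(\xi)$ unchanged.
Theorem~\ref{T:main} discards it when $s^2<1$, whereas the threshold of
\citet{P03} does so only when $s^2<(7-\sqrt{13})/4\approx0.85$. When
$s^2>1$ it supports every $D$-optimum design, by the proof of
Theorem~\ref{T:sharp}.

\vspace{0.3cm}
Finally, the endpoint $t=h_m(\epsilon)$ cannot be included in
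Theorem~\ref{T:sharp}. Suppose that $m\ge2$, $\epsilon>0$ and
$d_*=h_m(\epsilon)$, so that $1<d_*<m$. Since $\xi^*$ gives positive
weight to $\xb_*$, the first inequality in \eqref{traces} is strict. Then
\eqref{key} is strict too, which is incompatible with $q(d_*)=0$. For
these $m$ and $\epsilon$, the possible values of $d(\xi,\xb_*)$ at an
optimal support point therefore form exactly the interval
$(h_m(\epsilon),\,m+\epsilon]$.

\begin{thebibliography}{9}

\bibitem[Ahipa\c{s}ao\u{g}lu et~al.(2025)]{ACG25}
Ahipa\c{s}ao\u{g}lu, S., Cipolla, S., Gondzio, J., 2025. A column
generation approach to exact experimental design. arXiv:2507.03210.

\bibitem[Harman and Pronzato(2007)]{HP07}
Harman, R., Pronzato, L., 2007. Improvements on removing non-optimal
support points in $D$-optimum design algorithms. Statistics \&
Probability Letters 77, 90--94. arXiv:0706.4394.

\bibitem[Kiefer and Wolfowitz(1960)]{KW60}
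Kiefer, J., Wolfowitz, J., 1960. The equivalence of two extremum
problems. Canadian Journal of Mathematics 12, 363--366.

\bibitem[Ndiaye et~al.(2017)]{NFGS17}
Ndiaye, E., Fercoq, O., Gramfort, A., Salmon, J., 2017. Gap Safe
screening rules for sparsity enforcing penalties. Journal of Machine
Learning Research 18. arXiv:1611.05780.

\bibitem[Pronzato(2003)]{P03}
Pronzato, L., 2003. Removing non-optimal support points in $D$-optimum
design algorithms. Statistics \& Probability Letters 63, 223--228.

\bibitem[Pronzato(2013)]{P13}
Pronzato, L., 2013. A delimitation of the support of optimal designs for
Kiefer's $\phi_p$-class of criteria. arXiv:1303.5046.

\bibitem[Raj et~al.(2016)]{ROGSJ16}
Raj, A., Olbrich, J., G\"artner, B., Sch\"olkopf, B., Jaggi, M., 2016.
Screening rules for convex problems. arXiv:1609.07478.

\bibitem[Sagnol and Pronzato(2023)]{SP23}
Sagnol, G., Pronzato, L., 2023. Fast screening rules for optimal design
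via quadratic Lasso reformulation. arXiv:2310.08939.

\end{thebibliography}

\end{document}
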